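# Confidence Bands for the Linear Multiplier of SDEs with Generalized Stochastic Volatility: The Exact Worst-Case Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the kernel estimator of the multiplier $\theta(t)$ in the equation
$$dX_t=\theta(t)X_t\,dt+\epsilon\,\sigma(t,X_t,Y_t)\,dW_t,$$
where $Y$ is adapted to the Brownian motion $W$ and only an upper bound for $|\sigma|$ is known. A simultaneous confidence band of level $1-\alpha$, calibrated at the largest permitted volatility, need not be conservative. We prove that its smallest coverage probability tends to $(1-\alpha)^{\kappa}$ as $\epsilon\to0$, and we compute $\kappa\in[1,2]$ for every piecewise Lipschitz kernel. The exponent is $2$ for continuous kernels, $\sqrt2$ for the uniform kernel, and $1$ exactly when the only jump of the kernel is at the right end of its support. As a by-product, we show that Zholud's constant for the Shepp statistic of Brownian motion equals $\sqrt2$.

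**Keywords:** Linear multiplier; Kernel method; Generalized stochastic volatility; Confidence band; Pickands constant; Shepp statistic.

**Mathematics Subject Classification:** Primary 62G15; Secondary 60G70, 60G44.

## 1. Introduction

Suppose that we observe the solution of
$$dX_t=\theta(t)X_t\,dt+\epsilon\,\sigma(t,X_t,Y_t)\,dW_t,\qquad X_0=x_0\neq0,\quad 0\le t\le T.\tag{1.1}$$
Here $W$ is a standard Brownian motion and $Y$ is a continuous process adapted to its filtration. Prakasa Rao (2024), following Kutoyants (1994), studied the mean square error and the pointwise limit law of a kernel estimator of $\theta$. His model leaves the dependence of $Y$ on $W$ free, and it controls the size of the volatility only through the bound
$$|\sigma(t,x,y)|\le w(x):=K\sqrt{1+x^2}.$$

We ask what this bound guarantees for the *maximal* error of the estimator. If a simultaneous band is calibrated for $\sigma=w$, what is its smallest coverage over the whole model? For Gaussian noise, a smaller volatility can only improve the coverage (Anderson (1955)). An adapted volatility, however, can become small just when the error reaches the edge of the band.

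Bickel and Rosenblatt (1973) derived the limit law of the maximal error of kernel density estimators from the theory of Pickands (1969). Liu and Wu (2010) constructed bands for time series, and Koike (2019) did so for spot volatility. These results rest on Gaussian approximation, which does not hold uniformly over our model. Peng and Zhou (2020) studied the worst case over adapted variances for a *single* statistic. They showed that a one-sided error probability is multiplied by $2/(1+\gamma)$, where $\gamma$ is the ratio of the smallest volatility to the largest. Zholud (2008) proved that
$$P\Big(\max_{0\le t\le \ell,\ 0\le r\le 1}(W_{t+r}-W_t)>u\Big)\sim H_*\,\ell\, u^2\,\bar\Phi(u),\qquad u\to\infty,\tag{1.2}$$
where $\bar\Phi=1-\Phi$ is the standard normal tail. His constant $H_*$ is given as a double limit (see also Hashorva and Tan (2013)), and we have not found its value in the literature.

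Our aim is to find the exact worst case for the whole band, in which one volatility process acts on a continuum of overlapping windows. We also extend the factor $2/(1+\gamma)$ from half-lines to convex acceptance regions in any dimension, and we evaluate $H_*$. The letters $c,C$ denote positive constants that may change between occurrences.

For $0\le\gamma\le1$, let $\mathcal V_\gamma$ be the class of pairs $(\sigma,Y)$, with $Y$ as above and $\sigma$ a Borel function, such that:

**(C1)** $\gamma\, w(x)\le|\sigma(t,x,y)|\le w(x)$ for all $t,x,y$;

**(C2)** $\sigma(t,\cdot,y)$ is Lipschitz, uniformly in $t$ and in $y$ from any bounded set.

The model of Prakasa Rao (2024) corresponds to $\gamma=0$. For bounded $\theta$, these conditions give (1.1) a unique strong solution (Khlifa et al. (2018)). The solution for $\epsilon=0$ is $x_t=x_0\exp\int_0^t\theta(\tau)\,d\tau$.

For a Brownian motion $\beta$, put $\operatorname{osc}_\beta(h)=\max\{|\beta_t-\beta_r|:t,r\in[0,T],\ |t-r|\le h\}$. By Lévy's theorem this is $O_P(\sqrt{h\log(1/h)})$ as $h\to0$.

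**Lemma 1.1.** *(a) Uniformly over $|\theta|\le L$, $(\sigma,Y)\in\mathcal V_0$ and $\epsilon\le1$, we have $E\sup_{t\le T}|X_t-x_t|^2\le C\epsilon^2$.*

*(b) Let $M=\int f\,dW$ and $\delta>0$. There is a Brownian motion $\beta$ such that, on the event $\{\sup|f|\le\delta\}$,*
$$\Big|\int F\,dM\Big|\le\delta\,\mathrm{TV}(F)\operatorname{osc}_\beta(h)$$
*for every function $F$ on $\mathbb R$ of total variation $\mathrm{TV}(F)$ that vanishes outside a subinterval of $[0,T]$ of length $h$.*

**Proof of (a):** Let $m(t)=E\sup_{r\le t}|X_r-x_r|^2$, which we may assume finite by localization. Doob's inequality gives $m(t)\le C\epsilon^2+C\int_0^tm(r)\,dr$, and Gronwall's lemma applies. ∎

**Proof of (b):** Write $M=\delta\beta(\langle M\rangle/\delta^2)$. On the given event this time change is 1-Lipschitz. Now use $\int F\,dM=-\int(M_\tau-M_{t_0})\,dF(\tau)$, with $t_0$ in the subinterval. ∎

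## 2. Main Results

For an integer $k\ge0$, let $\Theta_k(L)$ consist of the functions $\theta$ with $|\theta|\le L$ whose $k$-th derivative is Lipschitz with constant $L$. The kernel $G$ and the bandwidth $\varphi=\varphi_\epsilon$ satisfy the following conditions.

**(A1)** $G$ has finitely many jumps and is Lipschitz between them. The smallest closed interval containing its support is a bounded interval $[A,B]$.

**(A2)** $\int G(v)\,dv=1$, and $\int v^jG(v)\,dv=0$ for $1\le j\le k$.

**(A3)** $\varphi\to0$, $\ \epsilon\log(1/\varphi)\to0$ and $\ \epsilon^{-2}\varphi^{2k+3}\log(1/\varphi)\to0$.

The last requirement is the usual undersmoothing. The estimator is defined by
$$\hat\theta_tX_t=\frac1\varphi\int_0^TG\Big(\frac{\tau-t}{\varphi}\Big)dX_\tau .$$
Fix $0<a<b<T$, write $\|\cdot\|$ for the $L^2$ norm, and put
$$D_\epsilon=\sup_{a\le t\le b}\frac{\sqrt\varphi\,|\hat\theta_tX_t-\theta(t)X_t|}{\epsilon\,\|G\|\,w(X_t)} .$$
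Let $J$ be the sum of the squared jumps of $G$, including those at $A$ and $B$. Define
$$\mu(u)=\frac{J}{2\|G\|^2}\,u^2\bar\Phi(u)\quad\text{if }J>0,\qquad \mu(u)=\frac{\|G'\|}{\sqrt{2\pi}\,\|G\|}\,u\bar\Phi(u)\quad\text{if }J=0 .$$
For $0<\alpha<1$, let $u_\epsilon$ be the largest root of
$$2(b-a)\varphi^{-1}\mu(u)=-\log(1-\alpha).\tag{2.1}$$
The event $\{D_\epsilon\le u_\epsilon\}$ says that $\theta$ lies in the Bickel–Rosenblatt band
$$\hat\theta_t\pm\frac{\epsilon\,\|G\|\,w(X_t)\,u_\epsilon}{\sqrt\varphi\,|X_t|},\qquad a\le t\le b.$$
This band has asymptotic level $1-\alpha$ when $\sigma=w$.

The worst case depends on the kernel only through
$$\rho=G(B-)^2/J\in[0,1],\qquad\text{with }\rho=0\text{ if }J=0.$$
Define
$$\kappa(\rho)=\exp\left\{\frac2\pi\int_0^\infty\arctan\left(\frac{2(1-\rho)\,\omega}{1+\sqrt{1+4\rho(1-\rho)\omega^2}}\right)\frac{d\omega}{\omega(1+\omega^2)}\right\}.\tag{2.2}$$

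**Theorem 2.1.** *Under (A1)–(A3), uniformly in $\theta\in\Theta_k(L)$,*
$$\lim_{\epsilon\to0}\ \inf_{(\sigma,Y)\in\mathcal V_0}P_\theta(D_\epsilon\le u_\epsilon)=(1-\alpha)^{\kappa(\rho)} .$$
*The function $\kappa$ is strictly decreasing, with $\kappa(0)=2$, $\kappa(1/2)=\sqrt2$ and $\kappa(1)=1$.*

The loss of coverage persists when the volatility is bounded away from zero.

**Theorem 2.2.** *Suppose that (A1)–(A3) hold and that $G(B-)=0$. Then, for $0\le\gamma\le1$ and uniformly in $\theta\in\Theta_k(L)$,*
$$\lim_{\epsilon\to0}\ \inf_{(\sigma,Y)\in\mathcal V_\gamma}P_\theta(D_\epsilon\le u_\epsilon)=(1-\alpha)^{2/(1+\gamma)} .$$

One ingredient of the proofs is a non-asymptotic inequality.

**Theorem 2.3.** *Let $f_i\in L^2[0,T]$ and $c_i\in\mathbb R$ for $i\ge1$. Let $s$ be progressively measurable in a filtration for which $W$ is a Brownian motion, with $\gamma\le|s|\le1$. Then*
$$P\Big(\int_0^Tf_i\,s\,dW>c_i\text{ for some }i\Big)\le\frac2{1+\gamma}\,P\Big(\int_0^Tf_i\,dW>c_i\text{ for some }i\Big).$$

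**Remarks 2.1.**

(i) A nominal 95% band has limiting worst-case coverage 90.25% for the Epanechnikov kernel and 93.00% for the uniform kernel. Replacing $1-\alpha$ by $(1-\alpha)^{1/\kappa(\rho)}$ in (2.1) gives a band whose worst-case coverage tends to exactly $1-\alpha$.

(ii) The answer depends on the direction of time. The kernel $\frac29(v+2)1_{[-2,1]}(v)$ satisfies (A2) with $k=1$ and has $\rho=1$, so it loses nothing. Its mirror image produces Gaussian noise with the same law under constant volatility. Yet it has $\rho=0$, so its worst-case coverage is $(1-\alpha)^2$.

(iii) Dividing the noise by its realized standard error is no remedy in $\mathcal V_0$. By the law of the iterated logarithm at zero, that ratio can be stopped above any prescribed level.

(iv) The least favourable processes $Y$ constructed below depend on $\epsilon$. When $0<\gamma<1$ and $0<\rho<1$ simultaneously, we do not determine the limit. Our proof then gives the lower bound $(1-\alpha)^{\min\{\kappa(\rho),\,2/(1+\gamma)\}}$ for the coverage.

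(v) The constant in Theorem 2.3 is optimal already for one functional (Peng and Zhou (2020)). The factor $2$ for $\gamma=0$ goes back to the symmetrization argument of Hajek (1985). Our proof uses Ehrhard's inequality, which Fogarty (2026) also used to compare Gaussian probabilities of convex sets.

## 3. Proofs of Theorems

**Proof of Theorem 2.3:** By monotone convergence it suffices to treat a finite family $f=(f_1,\dots,f_m)$, and we may assume that no $f_i$ is zero. We may also assume $\gamma>0$. Indeed, the case $\gamma=0$ follows by replacing $s$ with $\gamma$ on $\{|s|<\gamma\}$ and letting $\gamma\downarrow0$, because the set $O=\{x\in\mathbb R^m:x_i>c_i\text{ for some }i\}$ is open.

Let $\zeta$ be an independent standard normal vector and let $\delta>0$. Put
$$p(r,x)=P\Big(x+\int_r^Tf\,dW+\delta\zeta\in O\Big),\qquad z=\Phi^{-1}(p).$$
These are smooth functions of $x$ and of the matrix $\int_r^Tff^{\top}$. By Ehrhard's inequality (Appendix, (I)), $z$ is convex in $x$. Let the subscript $f$ denote differentiation in the direction $f(r)$. The heat equation for $p$ becomes $\partial_rz=\frac12(zz_f^2-z_{ff})$.

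Let $F$ be the distribution function with density $\frac2{1+\gamma}\Phi'(z)$ for $z\le0$ and $\frac2{1+\gamma}\Phi'(z/\gamma)$ for $z\ge0$. This is the one-dimensional profile in Peng and Zhou (2020). It is $C^2$ and satisfies
$$F\le\tfrac2{1+\gamma}\Phi,\qquad zF'(z)+s^2F''(z)\le0\quad\text{whenever }\gamma\le|s|\le1 .$$
By Itô's formula, the bounded process $F\big(z(r,\int_0^rfs\,dW)\big)$ has drift
$$\tfrac12(s^2-1)F'z_{ff}+\tfrac12(zF'+s^2F'')z_f^2\le0 .$$
Hence $EF\big(z(T,\int_0^Tfs\,dW)\big)\le\frac2{1+\gamma}p(0,0)$.

Let $\delta\to0$. Then $F(z(T,x))\to1$ for $x\in O$. Also $p(0,0)\to P(\int_0^Tf\,dW\in O)$, since each coordinate has a density. Fatou's lemma completes the proof. ∎

We now turn to the noise process behind Theorems 2.1 and 2.2. Rescaling $G$ and $\varphi$ together leaves the band unchanged, so we assume $B-A=1$. Until the end of Lemma 3.5, we also translate and normalize $G$ so that
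$$[A,B]=[-1,0],\qquad\|G\|=1.$$
Put $g=G(0-)$, and start $W$ at time $-1$. Let $\mathcal S_\gamma$ be the class of progressively measurable processes $s$ with $\gamma\le|s|\le1$, on any filtered space carrying the Brownian motion $W$. For $t\ge0$, define
$$N^s(t,r)=\int_{-1}^rG(\tau-t)\,s_\tau\,dW_\tau,\qquad\xi^s(t)=N^s(t,t).$$
We omit the superscript when $s\equiv1$. Integration by parts shows that $N^s$ is jointly continuous and depends continuously on $\int s\,dW$ in the supremum norm.

We will show that, for $\gamma=0$, it is asymptotically optimal to keep $s=1$ until the field $N$ reaches the critical level and then to set $s=0$. The first step is to compute the constant that governs the tail of $N$.

Let $\beta_1$ be a two-sided Brownian motion and $\beta_2$ an independent Brownian motion. For $0<\rho\le1$, $y\in\mathbb R$ and $x\ge0$, set
$$U(y)=\sqrt\rho\,\beta_1(y)+\rho\min(y,0),\qquad V(x)=\sqrt{1-\rho}\,\beta_2(x)-x/2,$$
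$$\Gamma_S=\max_{0\le y\le x\le S}\big(U(y)+V(x)\big),\qquad\mathcal H(S)=Ee^{\Gamma_S}.$$
The maximum of a Brownian motion with negative drift is exponentially distributed, so
$$E\sup_{y\le0}e^{U(y)}=2,\qquad E\sup_{x\ge0}e^{V(x)}=1/\rho.\tag{3.1}$$
Under the probability with density $e^{U(j)+V(j)}$, the pair $(U(j+\cdot)-U(j),\,V(j+\cdot)-V(j))$ has the original law of $(U,V)$. Therefore
$$e_R:=E\sup\{e^{U(y)+V(x)}:j\le x\le j+1,\ y\le x-R\}\tag{3.2}$$
does not depend on $j\ge0$. It is finite by (3.1), and $e_R\to0$ as $R\to\infty$ by dominated convergence. In particular, $\mathcal H(S)\le(S+1)e_0$.

**Lemma 3.1.** *As $S\to\infty$, $\ \mathcal H(S)\sim\kappa(\rho)S/2$.*

The pair $(Q_1,Q_2)$ in the proof is a Brownian tandem queue, as in Harrison (1978). We adapt the kernel method for such processes; see Franceschi and Raschel (2019).

**Proof:** For $\rho=1$ we have $\Gamma_S=\max_{0\le y\le S}(\beta_1(y)-y/2)$, and the statement is classical (Appendix, (III)). Let $\rho<1$, and put
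$$U^*_t=\max_{[0,t]}U,\qquad Q_1=U^*-U,\qquad Q_2=\Gamma-U^*-V .$$
Both $Q_1$ and $Q_2$ are nonnegative. The measure $dU^*$ is carried by $\{Q_1=0\}$, and $d\Gamma$ is carried by $\{Q_2=0\}$. For $0<\lambda\le1$, $\operatorname{Re}p\ge0$ and $q>0$, define
$$\psi_\lambda(p)=E\int_0^\infty e^{-\lambda t+\Gamma_t-pQ_1(t)}\,d\Gamma_t,\qquad\chi_\lambda(q)=E\int_0^\infty e^{-\lambda t+\Gamma_t-qQ_2(t)}\,dU^*_t .$$
The function $\psi_\lambda$ is analytic in the right half-plane and continuous up to its boundary. It satisfies
$$|\psi_\lambda|\le\psi_\lambda(0)=\int_0^\infty e^{-\lambda t}\,d\mathcal H(t)\le C/\lambda.\tag{3.3}$$

*Step 1: the value at $p=1$.* On the support of $d\Gamma$ we have $\Gamma-Q_1=U+V$. Thus $\psi_\lambda(1)=\tilde E\int e^{-\lambda t}d\Gamma_t$, where $\tilde P$ has density process $e^{U+V}$. Under $\tilde P$, the drifts of $U$ and $V$ are $\rho$ and $\frac12-\rho$. The maximum of $\rho y+(\frac12-\rho)x$ over $0\le y\le x\le t$ is $t/2$. Hence $\tilde E\Gamma_t=t/2+O(\sqrt t)$, and
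$$\lambda\psi_\lambda(1)\to1/2\qquad(\lambda\to0).\tag{3.4}$$

*Step 2: the boundary values.* For real $\omega$, let $q=q_\lambda(\omega)\ge(1-\rho)^{-1}$ be the positive root of
$$(1-\rho)q^2-q=\rho\omega^2+2\lambda.\tag{3.5}$$
Apply Itô's formula to $\mathcal E_t=\exp(-\lambda t+\Gamma_t+i\omega Q_1(t)-qQ_2(t))$. The $dt$ term vanishes by (3.5). Up to a local martingale,
$$d\mathcal E=(1-q)\,\mathcal E\,d\Gamma+(q+i\omega)\,\mathcal E\,dU^* .$$
Since $\Gamma$ increases, $|\mathcal E_t|\le\lambda\int_t^\infty e^{-\lambda r+\Gamma_r}dr$. So $\mathcal E_t\to0$, with an integrable bound.

Localize and take expectations. The $d\Gamma$ term converges by (3.3). The $dU^*$ integral is nonnegative and converges monotonically, and its limit is finite because all the other terms converge. We obtain
$$(q-1)\,\psi_\lambda(-i\omega)=1+(q+i\omega)\,\chi_\lambda(q).\tag{3.6}$$

*Step 3: $\chi_\lambda(q)\to\infty$ as $\lambda\to0$, for each fixed $q$.* The function $\chi_\lambda(q)$ is nonincreasing in both $\lambda$ and $q$, and $q_\lambda(\omega)\ge c|\omega|$. If the claim failed, (3.6) would therefore give $|\psi_\lambda(-i\omega)|\le C$ for all $|\omega|\ge\omega_0$, uniformly in $\lambda$. The function $\log|\psi_\lambda|$ is subharmonic and bounded above. Together with (3.3), this gives
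$$\psi_\lambda(1)\le C\lambda^{-(2/\pi)\arctan\omega_0},$$
which contradicts (3.4).

*Step 4: conclusion.* By (3.6), $\operatorname{Re}\psi_\lambda>0$ on the imaginary axis. By Poisson's formula, the same holds in the whole half-plane. So $\arg\psi_\lambda$ is a bounded harmonic function, and its value at $-i\omega$ is the odd function
$$\vartheta_\lambda(\omega)=\arctan\frac{\omega\chi_\lambda(q)}{1+q\chi_\lambda(q)},\qquad q=q_\lambda(\omega).$$
Poisson's formula and the Cauchy–Riemann equations give, for real $p>0$,
$$(\log\psi_\lambda)'(p)=-\frac2\pi\int_0^\infty\frac{2p\omega}{(p^2+\omega^2)^2}\,\vartheta_\lambda(\omega)\,d\omega .$$
Integrating over $0<p<1$ yields
$$\log\frac{\psi_\lambda(0)}{\psi_\lambda(1)}=\frac2\pi\int_0^\infty\frac{\vartheta_\lambda(\omega)}{\omega(1+\omega^2)}\,d\omega .$$
For $\omega>0$ we have $0\le\vartheta_\lambda(\omega)\le\arctan\omega$. By Step 3, $\vartheta_\lambda(\omega)\to\arctan(\omega/q_0(\omega))$, which is the arctangent in (2.2). Dominated convergence and (3.4) now give $\lambda\psi_\lambda(0)\to\kappa(\rho)/2$. The lemma follows from (3.3) and Karamata's Tauberian theorem. ∎

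The next two lemmas follow the method of Pickands (1969) and Piterbarg (1996). Put
$$(\Delta,H)=\Big(\frac1{Ju^2},\frac12\Big)\ \text{ if }J>0,\qquad(\Delta,H)=\Big(\frac1{\|G'\|u},\frac1{\sqrt{2\pi}}\Big)\ \text{ if }J=0,$$
so that $\mu(u)=H\bar\Phi(u)/\Delta$. For $x,v\ge0$, define a delay $\delta(v)$ and a field $Z$ as follows.

* If $\rho>0$, let $\delta(v)=\Delta v$ and $Z(x,v)=U(x-v)+V(x)$.
* If $\rho=0$, let $\delta(v)$ be the least nonnegative solution of $u^2\int_{-\delta}^0G^2=v$, and let $Z(x,v)=Z_0(x)+\beta_1(v)-v$. Here $Z_0(x)=\beta_2(x)-x/2$ if $J>0$, and $Z_0(x)=x\beta_2(1)-x^2/2$ if $J=0$.

In both cases $\delta(v)\to0$ as $u\to\infty$. The field
$$\eta_u(x,v)=N(\Delta x,\ \Delta x-\delta(v))$$
is continuous, and it is stationary in $x$.

**Lemma 3.2.** *Let $\mathcal D$ be a nonempty compact subset of $[0,R]^2$, and let $y_u\to y_0\in\mathbb R$. Then, as $u\to\infty$,*
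$$P\big(\max_{\mathcal D}\eta_u>u+y_u/u\big)\sim e^{-y_0}\,\bar\Phi(u)\,E\max_{\mathcal D}e^Z .$$
*Moreover, for large $u$,*
$$u^2E(\eta_u(z)-\eta_u(z'))^2\le C_R|z-z'|,\qquad z,z'\in[0,R]^2.\tag{3.7}$$

**Proof:** The variable $\eta_u(x,v)$ is the Wiener integral of $G_v(\cdot-\Delta x)$, where $G_v=G\,1_{(-\infty,-\delta(v)]}$. If $f$ is piecewise Lipschitz with jumps $d_j$ at points $p_j$, then, for $t>0$,
$$\Big\|f(\cdot-t)-f+\sum_jd_j1_{[p_j,p_j+t)}\Big\|\le t\|f'\|.\tag{3.8}$$
Put $\zeta_u=u(\eta_u-\xi(0))$. We first prove (3.7) and show that the covariance of $\zeta_u$ tends to that of $Z$.

*Case $\rho>0$.* The bound (3.7) follows from (3.8) and $u^2\Delta=1/J$. Up to $O(\Delta)$ in $L^2$, the function $G_v(\cdot-\Delta x)-G$ is a sum of terms with disjoint supports. One term is $g$ times the signed indicator of the interval from $0$ to $\Delta(x-v)$. The others are $-d_j1_{[p_j,p_j+\Delta x)}$, for the jumps with $p_j<0$. Since $u^2\Delta g^2=\rho$ and $u^2\Delta\sum_{p_j<0}d_j^2=1-\rho$, the covariances converge as claimed.

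*Case $\rho=0$.* For large $u$, the function $f_v=G-G_v$ has at most one jump. Integrating $(G^3)'=3G^2G'$ over $(-\delta(v),0)$ shows that this jump is $O(u^{-2/3})$. Also $\|f_v'\|^2\le C\delta(R)$ and $\Delta=O(1/u)$. By (3.8), uniformly on $[0,R]^2$,
$$u^2\|f_v(\cdot-\Delta x)-f_v\|^2=o(1)\,x .$$
By the definition of $\delta$, we have $u^2\langle f_v,f_{v'}\rangle=\min(v,v')$. These two facts, and (3.8) applied to $G$, give (3.7).

They also show that the integrand of $\zeta_u(x,v)$ is $u(G(\cdot-\Delta x)-G)-uf_v+o(1)$ in $L^2$. The first term yields the covariance of $Z_0$ in the limit. It is bounded on $(-\delta(R),0)$, so it is asymptotically orthogonal to the second term. Again the covariances converge as claimed.

*Conditioning.* In both cases
$$m_u:=uE[\zeta_u\xi(0)]=-\tfrac12u^2(1-E\eta_u^2)-\tfrac12E\zeta_u^2\longrightarrow EZ$$
uniformly on $[0,R]^2$. The field $\zeta_u^0=\zeta_u-m_u\xi(0)/u$ is independent of $\xi(0)$. By (3.7), it converges weakly to $Z-EZ$ in $C([0,R]^2)$. Conditioning on $\xi(0)=u-y/u$ shows that the probability in the lemma equals
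$$\frac{\Phi'(u)}u\int_{\mathbb R}e^{y-y^2/(2u^2)}\,P\Big(\max_{\mathcal D}\big(\zeta_u^0+(1-y/u^2)m_u\big)>y+y_u\Big)\,dy .$$
For $y>0$, the probability in the integrand is at most $Ce^{-cy^2}$ (Appendix, (II)). Dominated convergence finishes the proof. ∎

Put $N^*_\ell=\max\{N(t,r):0\le t\le\ell,\ -1\le r\le\ell\}$.

**Lemma 3.3.** *For fixed $\ell>0$, as $u\to\infty$,*
$$P\big(\max_{[0,\ell]}\xi>u\big)\sim\ell\mu(u),\qquad P(N^*_\ell>u)\ge(\kappa(\rho)-o(1))\,\ell\mu(u).$$

**Proof:** Fix $R\ge0$. For integers $i\ge0$ with $(i+1)\Delta\le\ell$, let $\mathcal A_i$ be the event that $\eta_u$ exceeds $u$ on the cell $[i,i+1]\times[0,R]$.

For $i<j$, consider the field $\frac12(\eta_u(z)+\eta_u(z'))$, with $z$ in cell $i$ and $z'$ in cell $j$. By (3.7) and stationarity, its expected maximum is at most $C/u$. The function $t\mapsto\|G(\cdot-t)-G\|^2$ is continuous and positive on $(0,\ell]$. At zero it is asymptotic to $Jt$ if $J>0$, and to $\|G'\|^2t^2$ if $J=0$. Since also $u\|G-G_v\|\le C$, the variance of our field is at most
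$$1-\tfrac14E(\eta_u(z)-\eta_u(z'))^2\le1-u^{-2}\big(c(j-i)-C\big)^+ .$$
Apply Borell's inequality (Appendix, (II)) and the bound $\bar\Phi(x+y)\le e^{-xy}\bar\Phi(x)$ for $x,y\ge0$. This gives
$$P(\mathcal A_i\cap\mathcal A_j)\le Ce^{-c(j-i)}\,\bar\Phi(u).$$

Arrange the cells in $\lfloor\ell/(\Delta S)\rfloor$ groups of $S$ consecutive cells. Pairs lying in different groups contribute at most $C\bar\Phi(u)$ per group, where $C$ does not depend on $S$. Put $\mathcal H_R(S)=E\max_{[0,S]\times[0,R]}e^Z$. Bonferroni's inequality and Lemma 3.2 give
$$\liminf_{u\to\infty}\frac{P(\bigcup_i\mathcal A_i)}{\ell\mu(u)}\ge\frac{\mathcal H_R(S)-C}{HS}.\tag{3.9}$$
We have $\mathcal H_0(S)\sim HS$ (Appendix, (III)). So (3.9) with $R=0$, together with the union bound over groups, proves the first assertion, which is Pickands' theorem.

For the second assertion, let $S\to\infty$ and then $R\to\infty$ in (3.9). If $\rho=0$, then
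$$\mathcal H_R(S)=\mathcal H_0(S)\,E\max_{0\le v\le R}e^{\beta_1(v)-v},$$
and the last factor tends to $2=\kappa(0)$. If $\rho>0$, then $\mathcal H_R(S)\ge\mathcal H(S)-Se_R$ by (3.2), and Lemma 3.1 applies. ∎

We next show that no adapted volatility can do asymptotically better than stopping. Put
$$p_\gamma(\ell,u)=\sup_{s\in\mathcal S_\gamma}P\big(\max_{[0,\ell]}\xi^s>u\big).$$

**Lemma 3.4.** *For fixed $\ell>0$,*
$$\limsup_{u\to\infty}\frac{p_\gamma(\ell,u)}{\ell\mu(u)}\le\min\Big\{\kappa(\rho),\frac2{1+\gamma}\Big\}.$$

**Proof:** The bound $2/(1+\gamma)$ follows from Theorem 2.3, applied at rational $t$, and Lemma 3.3. It remains to prove the bound $\kappa(\rho)$ for $\gamma=0$ and $\rho>0$.

Fix $S,R>0$. Put $I=[0,\Delta S]$, $r_0=-\Delta R$ and $M_r=\int_{r_0}^rs\,dW$. Integration by parts gives, for $t\in I$ and $r_0\le r\le t$,
$$|N^s(t,r)-N^s(t,r_0)-gM_r|\le C\Delta\max_{[r_0,\Delta S]}|M|.\tag{3.10}$$
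By the exponential martingale inequality, the right side exceeds $u^{-3/2}$ with probability at most $2e^{-cu^3}=o(\bar\Phi(u))$, uniformly in $s$.

*The volatility after $r_0$.* Write $M=\beta(\langle M\rangle)$, where $\beta$ is a Brownian motion independent of $\mathcal F_{r_0}$. Note that $\langle M\rangle_t\le t-r_0$. For $f\in C(I)$, define
$$\Pi(f)=P\Big(\max_{t\in I,\ 0\le r\le t-r_0}\big(f(t)+g\beta(r)\big)>u-u^{-3/2}\Big).$$
By (3.10),
$$P\big(\max_I\xi^s>u\big)\le E\,\Pi(N^s(\cdot,r_0))+o(\bar\Phi(u)).\tag{3.11}$$

*The volatility before $r_0$.* We claim that, whenever $f=\frac12(f_++f_-)$,
$$\Pi(f)\le\tfrac12\Pi(f_+)+\tfrac12\Pi(f_-)+1\{\Pi(f_+)>\tfrac12\}+1\{\Pi(f_-)>\tfrac12\}.\tag{3.12}$$
This is trivial unless both $\Pi(f_\pm)\le\frac12$. The maximum defining $\Pi$ is jointly convex in $(f,\beta)$. So Ehrhard's inequality bounds $\Phi^{-1}(\Pi(f))$ by the average of $\Phi^{-1}(\Pi(f_\pm))$. The claim follows because $\Phi$ is convex on $(-\infty,0]$.

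Following Hajek (1985), take an independent Brownian motion $W'$ and form the two Brownian motions
$$W^\pm=\int s\,dW\pm\int\sqrt{1-s^2}\,dW'.$$
They represent $N^s(\cdot,r_0)$ as the average of two processes, each distributed as $N(\cdot,r_0)$. By (3.12),
$$E\,\Pi(N^s(\cdot,r_0))\le E\,\Pi(N(\cdot,r_0))+2P\big(\Pi(N(\cdot,r_0))>\tfrac12\big).\tag{3.13}$$

*The two Gaussian terms.* For the first term on the right, use (3.10) with $s\equiv1$, then Lemma 3.2 and (3.1):
$$\limsup_{u\to\infty}\frac{E\,\Pi(N(\cdot,r_0))}{\bar\Phi(u)}\le E\max_{0\le x\le S,\ -R\le y\le x}e^{U(y)+V(x)}\le\mathcal H(S)+\frac2\rho .$$
For the second term, note that $P(\max_{[0,1]}\beta>1)<\frac12$. So $\Pi(f)>\frac12$ forces
$$\max_If>u-u^{-3/2}-\sqrt{\rho(R+S)}\,/u .$$
Apply Lemma 3.2 on the segment $\{(x,x+R):0\le x\le S\}$. Since $Ee^{U(-R)}=e^{-\rho R/2}$, we get
$$\limsup_{u\to\infty}\frac{P\big(\Pi(N(\cdot,r_0))>\frac12\big)}{\bar\Phi(u)}\le\frac1\rho\exp\Big(\sqrt{\rho(R+S)}-\frac{\rho R}2\Big).$$
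This tends to zero as $R\to\infty$. Hence (3.11) and (3.13) give
$$\limsup_{u\to\infty}\frac{p_0(\Delta S,u)}{\bar\Phi(u)}\le\mathcal H(S)+\frac2\rho .$$
Finally, cover $[0,\ell]$ by $\lceil\ell/(\Delta S)\rceil$ translates of $I$, let $S\to\infty$, and apply Lemma 3.1. ∎

**Lemma 3.5.** *Suppose that $\gamma=0$ or $\rho=0$, and put $\bar\kappa=\kappa(\rho)/(1+\gamma)$. If $u\to\infty$ and $2n\mu(u)\to\Lambda\in(0,\infty)$, then*
$$\inf_{s\in\mathcal S_\gamma}P\big(\max_{[0,n]}|\xi^s|\le u\big)\to e^{-\bar\kappa\Lambda}.$$
*The limit is the same if $s$ is required to be continuous, adapted to $W$ and $[\gamma,1]$-valued.*

**Proof:** Let $I_j=j(\ell+1)+[0,\ell]$ for $j\ge0$, and let $m=\lfloor n/(\ell+1)\rfloor$. The values of $\xi^s$ on $I_j$ are integrals over the period $j(\ell+1)+[-1,\ell]$. These periods do not overlap.

*Lower bound.* Conditioning on an event that precedes a period leaves $W$ a Brownian motion on that period. Also, $-s\in\mathcal S_\gamma$ whenever $s\in\mathcal S_\gamma$. So the conditional probability that $|\xi^s|$ exceeds $u$ on $I_j$ is at most $2p_\gamma(\ell,u)$. Treating the gaps between the $I_j$ by the union bound, we get
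$$P\big(\max_{[0,n]}|\xi^s|\le u\big)\ge(1-2p_\gamma(\ell,u))^{m+1}-2(m+1)\,p_\gamma(1,u).$$
By Lemma 3.4, the lower limit of the right side is at least $e^{-\bar\kappa\Lambda\ell/(\ell+1)}-\bar\kappa\Lambda/(\ell+1)$. Now let $\ell\to\infty$.

*Upper bound.* Put $u^+=u+u^{-2}$. In the first period, use $s=1$ until the first time $r^*$ at which $\max_{t\in[0,\ell]}|N(t,r^*)|=u^+$.

The field $\frac12(N(t,r)-N(t',r'))$ has maximal variance less than one. Indeed, the maximum is attained, and the value one would force $G(\cdot-t)=-G(\cdot-t')$, contradicting $\int G\ne0$. By Borell's inequality, $N$ reaches both $u^+$ and $-u^+$ with probability $o(\mu(u))$. So Lemma 3.3 gives
$$P(r^*\le\ell)\ge(2\kappa(\rho)-o(1))\,\ell\mu(u).$$

On the event $\{r^*\le\ell\}$, let $t^*$ be the leftmost maximizer. By symmetry, suppose that $N(t^*,r^*)=u^+$.

* If $\gamma=0$, set $s=0$ for the rest of the period. Then $\xi^s(t^*)=u^+$.
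* If $\gamma>0$, use $s_r=\gamma$ when $N^s(t^*,r)\ge u^+$, and $s_r=1$ otherwise. Then $N^s(t^*,\cdot)-u^+$ is an oscillating Brownian motion run on the clock $\int_{r^*}^rG^2(\tau-t^*)\,d\tau$. This clock is known at time $r^*$. By Appendix (IV), $\xi^s(t^*)\ge u^+$ with conditional probability at least $1/(1+\gamma)$.

Restart this rule in each period. The periods are then independent, and
$$P\big(\max_{[0,n]}|\xi^s|\le u\big)\le\big(1-(2\bar\kappa-o(1))\ell\mu(u)\big)^m\to e^{-\bar\kappa\Lambda\ell/(\ell+1)}.$$
Again let $\ell\to\infty$.

*Continuity.* Extend the process $s$ just constructed by $1$ before time $-1$. The averages $s^{(i)}_r=i\int_{r-1/i}^rs_\tau\,d\tau$ are continuous, adapted to $W$ and $[\gamma,1]$-valued. They converge to $s$ in $L^2(dr\times dP)$, so $\xi^{s^{(i)}}\to\xi^s$ uniformly on $[0,n]$ in probability. Hence
$$\limsup_{i\to\infty}P\big(\max_{[0,n]}|\xi^{s^{(i)}}|\le u\big)\le P\big(\max_{[0,n]}|\xi^s|\le u\big),$$
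which proves the last assertion. ∎

**Proof of Theorems 2.1 and 2.2:** Return to the original kernel and time scale. Put $s_\tau=\sigma(\tau,X_\tau,Y_\tau)/w(X_\tau)$, and note that $u_\epsilon^2\sim2\log(1/\varphi)$. All the estimates below are uniform in $t\in[a,b]$, $\theta$ and $(\sigma,Y)$.

By Taylor's formula, (A2) and Lemma 1.1(a),
$$\hat\theta_tX_t-\theta(t)X_t=O(\varphi^{k+1})+O_P(\epsilon)+\frac\epsilon\varphi\int_0^TG\Big(\frac{\tau-t}\varphi\Big)w(X_\tau)\,s_\tau\,dW_\tau .$$
In the integral, replace $w(X_\tau)$ first by $w(x_\tau)$ and then by $w(x_t)$. The first replacement changes the volatility by $O_P(\epsilon)$. The second changes the deterministic integrand by a function of total variation $O(\varphi)$. By Lemma 1.1(b), the integral changes by $O_P((\epsilon+\varphi)\sqrt\varphi\,u_\epsilon)$, and it is itself $O_P(\sqrt\varphi\,u_\epsilon)$. Also $w(x_t)/w(X_t)=1+O_P(\epsilon)$.

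Now shift time and rescale it by $\varphi$. With $n=(b-a)/\varphi$, we obtain
$$D_\epsilon=\max_{[0,n]}|\xi^s|+O_P\big(\epsilon^{-1}\varphi^{k+3/2}+\sqrt\varphi+(\epsilon+\varphi)u_\epsilon\big).$$
By (A3), the remainder is $o_P(1/u_\epsilon)$. It does not affect the limit in Lemma 3.5, because $\mu(u+o(1/u))\sim\mu(u)$.

Every pair in $\mathcal V_\gamma$ gives a process $s\in\mathcal S_\gamma$. Conversely, every continuous, $W$-adapted and $[\gamma,1]$-valued $s$ arises from the pair
$$Y=s,\qquad\sigma(t,x,y)=w(x)\min\{1,\max(\gamma,y)\},$$
which belongs to $\mathcal V_\gamma$. Both limits therefore follow from Lemma 3.5 with $\Lambda=-\log(1-\alpha)$.

It remains to check the properties of $\kappa$. For $\rho=0,\frac12,1$, the arctangent in (2.2) equals $\arctan\omega$, $\frac12\arctan\omega$ and $0$ respectively. The three stated values follow from
$$\int_0^\infty\frac{\arctan\omega}{\omega(1+\omega^2)}\,d\omega=\int_0^{\pi/2}x\cot x\,dx=\frac\pi2\log2 .$$
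The positive root $q_0(\omega)$ of (3.5) with $\lambda=0$ increases strictly with $\rho$. Hence $\kappa$ decreases strictly. ∎

## 4. Alternate Approach for the Uniform Kernel

For the uniform kernel, the worst case for the noise can be identified exactly at every level $u$. Take $G=1_{[-1,0]}$, so that $J=2$, $\rho=\frac12$ and $\mu(u)=u^2\bar\Phi(u)$. Then $\xi^s(t)=M_t-M_{t-1}$, where $M=\int_{-1}^{\cdot}s\,dW$.

Write $M=\beta(\langle M\rangle)$. The clock is 1-Lipschitz, so
$$\max_{[0,n]}|\xi^s|\le\Omega_n:=\max_{0\le t\le n,\ 0\le r\le1}|\beta(t+r)-\beta(t)| .$$
Conversely, take $s=1$ until $\max_{t\le n}|N(t,\cdot)|$ reaches a level $u'>u$, and $s=0$ afterwards. Letting $u'\downarrow u$, we obtain
$$\inf_{s\in\mathcal S_0}P\big(\max_{[0,n]}|\xi^s|\le u\big)=P(\Omega_n\le u)\qquad\text{for all }n,u>0.\tag{4.1}$$
Thus the worst-case noise is the modulus of continuity of a Brownian motion.

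The one-sided version of the same stopping rule gives $P(N^*_\ell>u)\le p_0(\ell,u)$. Lemmas 3.3 and 3.4 then show that
$$P(N^*_\ell>u)\sim\sqrt2\,\ell\,u^2\bar\Phi(u).$$
For this kernel, $N^*_\ell$ has the law of the Shepp statistic in (1.2).

Finally, take $T=1$. By Brownian scaling, $h^{-1/2}\operatorname{osc}_W(h)$ lies stochastically between $\Omega_{1/h-1}$ and $\Omega_{1/h}$. Put
$$c_h=\sqrt{2\log(1/h)},\qquad u=c_h+\frac{x+\log(2c_h/\sqrt\pi)}{c_h}.$$
Then $2\sqrt2\,h^{-1}\mu(u)\to e^{-x}$ as $h\to0$. Combining (4.1) with Lemma 3.5, we arrive at the following result.

**Theorem 4.1.** *Zholud's constant in (1.2) is $H_*=\sqrt2$. Moreover, for every real $x$,*
$$\lim_{h\to0}P\left(\max_{t,r\in[0,1],\ |t-r|\le h}\frac{|W_t-W_r|}{\sqrt h}\le c_h+\frac{x+\log(2c_h/\sqrt\pi)}{c_h}\right)=\exp(-e^{-x}).$$

## Appendix

We state the published results on Gaussian processes and diffusions that were used above.

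**(I) Ehrhard's inequality** (Ehrhard (1983); Lifshits (1995)). Let $\nu$ be a centred Gaussian measure on a separable Banach space, and let $0<\lambda<1$. Let $\mathcal K_0,\mathcal K_1,\mathcal K$ be closed convex sets of positive measure with $\mathcal K\supset(1-\lambda)\mathcal K_0+\lambda\mathcal K_1$. Then
$$\Phi^{-1}(\nu(\mathcal K))\ge(1-\lambda)\,\Phi^{-1}(\nu(\mathcal K_0))+\lambda\,\Phi^{-1}(\nu(\mathcal K_1)).$$

**(II) The Borell and Dudley bounds** (Lifshits (1995)). Let $\eta$ be a continuous centred Gaussian field on a compact set, with variance at most $v^2$. Then
$$P(\max\eta>E\max\eta+y)\le\bar\Phi(y/v),\qquad y\ge0 .$$
This is the isoperimetric bound around the median, combined with the fact that the median of $\max\eta$ does not exceed its mean (Kwapień (1994)). If the index set is a fixed cube and $E(\eta(z)-\eta(z'))^2\le\delta^2|z-z'|$, then $E\max\eta\le C\delta$.

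**(III) The two classical Pickands constants** (Piterbarg (1996)). For a Brownian motion $\beta$, as $S\to\infty$,
$$E\max_{0\le x\le S}e^{\beta(x)-x/2}\sim\frac S2,\qquad E\max_{0\le x\le S}e^{x\beta(1)-x^2/2}\sim\frac S{\sqrt{2\pi}} .$$

**(IV) Oscillating Brownian motion** (Nakao (1972); Keilson and Wellner (1978)). For $\gamma>0$, the equation
$$dO_t=\big(\gamma\,1\{O_t\ge0\}+1\{O_t<0\}\big)\,d\beta_t,\qquad O_0=0,$$
has a unique strong solution, and $P(O_t\ge0)=1/(1+\gamma)$ for every $t>0$.
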